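# Worst-Case Speed Amplification in a Prescribed Performance Protocol for 2-D Vehicular Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how fast the last of $N$ identical kinematic unicycles may have to drive under the camera-based platooning protocol of Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos, whose error bounds do not depend on $N$. Let the performance envelopes have their steady state values, with bearing bound $b$ and a mild restriction on the asymmetry of the distance envelope, and let the platoon start at rest on a line with zero errors. We prove that, for all control gains, the worst-case speed amplification per vehicle is $\sec b$. This factor is never exceeded, and every smaller factor is achieved by a leader whose velocity bounds depend on that factor but not on $N$. Exponential growth at a smaller rate occurs even when all headings remain arbitrarily close to the direction of the road. In contrast, for narrow distance envelopes, no follower of a slow leader exceeds $6/5$ of the leader's speed bound, and we locate within an explicit factor the speed at which uniform boundedness is lost. Finally, for shrinking envelopes and initial states with bounded speeds, the worst-case factor is the secant of the field-of-view bound.

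## I. Introduction

A basic requirement on a vehicular platoon is that it should remain operable as vehicles are added. This is usually expressed as string stability of the spacing errors [3]. It is well known that linear predecessor following with constant spacing amplifies disturbances [4], that exponential scaling persists in asymmetric bidirectional strings [5], and that related obstructions hold for broad classes of controllers [6].

Prescribed performance control [2] offers a different route. A barrier confines each error to an envelope chosen by the designer, so the error bounds are independent of the number $N$ of vehicles by construction. This was carried out for longitudinal motion in [7], and for planar unicycles with range and bearing feedback in [1]. However, the dependence on $N$ may reappear in the control signals, which [1] proves to be bounded only for each fixed $N$. For longitudinal motion, funnel controllers with velocity bounds uniform in $N$ have since been obtained in [8] and, under input constraints, in [9].

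Less is known in the plane. Leader-to-formation gains [10] give upper bounds on the propagation of errors. Recent results on lateral string stability [11] show, by linear analysis, that onboard sensing can amplify path tracking errors. Closest to our subject is the work of Consolini et al. [12], [13] on followers that hold their leader at a fixed distance and bearing. It contains the one-link velocity ratio that appears in (5) below, and studies the resulting input constraints. In [1], however, the desired bearing is zero, and at zero bearing this ratio is at most one. It is therefore unclear whether a single leader can bring all links into an amplifying position at once, against the action of the feedback.

In this paper, we show that it can. The contributions are the following.

- For constant envelopes with bearing bound $b$, under a mild condition on the distance envelope, we show that $\sec b$ is the sharp amplification factor per vehicle over leaders with bounded velocities, starting from the perfect formation.
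- For constant and narrow distance envelopes, we prove velocity bounds uniform in $N$ behind a slow leader. We also show that they fail at a leader speed larger by an explicit factor.
- For shrinking envelopes and initial states with bounded speeds, we show that the sharp factor is the secant of the field-of-view bound, and that a leader driving straight suffices to approach it.

Section II states the problem. Section III constructs the leader's maneuvers and proves the results. Section IV evaluates them for the parameters of [1], and Section V concludes.

## II. Problem Statement

Consider unicycles with positions $p_i\in\mathbb C$ and headings $\varphi_i$,
$$
\dot p_i=v_ie^{\mathrm j\varphi_i},\qquad \dot\varphi_i=\omega_i,\qquad i=0,\dots,N,
$$
where $\mathrm j^2=-1$. The leader's inputs $v_0,\omega_0$ are bounded and piecewise continuous. Define the distance $d_i$, the bearing $\beta_i$ and the angles $\alpha_i,\psi_i$ by
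$$
z_i=(p_{i-1}-p_i)e^{-\mathrm j\varphi_i}=d_ie^{\mathrm j\beta_i},\qquad \alpha_i=\varphi_{i-1}-\varphi_i,\qquad \psi_i=\alpha_i-\beta_i .
$$
The state $(d_i,\beta_i,\alpha_i)$ of link $i$ obeys
$$
\begin{aligned}
\dot d_i&=v_{i-1}\cos\psi_i-v_i\cos\beta_i,\\
\dot\beta_i&=-\omega_i+q_i,\qquad q_i=\frac{v_i\sin\beta_i+v_{i-1}\sin\psi_i}{d_i},\\
\dot\alpha_i&=\omega_{i-1}-\omega_i .
\end{aligned}\tag{1}
$$

Let $0<d_{\rm col}<d_{\rm des}<d_{\rm con}$ and $0<\beta_{\rm con}<\pi/2$. Put $\underline M=d_{\rm des}-d_{\rm col}$ and $\overline M=d_{\rm con}-d_{\rm des}$. The performance functions $\rho_d,\rho_\beta$ decrease exponentially from $1$ to positive limits, and they define the envelope
$$
\underline d=d_{\rm des}-\underline M\rho_d,\qquad D=d_{\rm des}+\overline M\rho_d,\qquad b=\beta_{\rm con}\rho_\beta .
$$
For identical vehicles with gains $k_d,k_\beta>0$, the protocol of [1] reads $v_i=f(d_i)$, $\omega_i=g(\beta_i)$, where
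$$
f(d)=k_d\ln\!\Big(\frac{\overline M}{\underline M}\,\frac{d-\underline d}{D-d}\Big),\qquad
g(\beta)=\frac{2k_\beta b}{b^2-\beta^2}\ln\frac{b+\beta}{b-\beta}. \tag{2}
$$
By [1, Theorem 1], a solution that initially satisfies $\underline d<d_i<D$ and $|\beta_i|<b$ exists and satisfies these inequalities for all times.

We call (2) the *shrinking protocol*. The *settled protocol* is obtained by replacing $\rho_d,\rho_\beta$ with their limits. Unless stated otherwise, $f,g,\underline d,D,b$ refer to the settled protocol.

The *perfect formation* is the state $d_i=d_{\rm des}$, $\beta_i=\alpha_i=0$, in which all followers are at rest. Our objective is to estimate
$$
S_N(V,\Omega)=\sup\big\{|v_N(t)|:\ t\ge0,\ |v_0|\le V,\ |\omega_0|\le\Omega\big\}
$$
over solutions that start from the perfect formation.

**Assumption A1.** The distance envelope satisfies $\overline M\le7\underline M$.

We record some properties of (2). The function $g$ is odd and has nonnegative Taylor coefficients, so
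$$
g'(\beta)\ge g(\beta)/\beta\ge k,\qquad k:=g'(0)=4k_\beta/b^2. \tag{3}
$$
With $e^y=(d-\underline d)/(D-d)$, we have
$$
f=k_d\big(y+\ln(\overline M/\underline M)\big),\qquad f'=\frac{4k_d\cosh^2(y/2)}{D-\underline d}.
$$
Since $\cosh^2(y/2)\ge\max\{1,|y|\}$, it follows that
$$
|f|\le\ell f',\qquad \ell:=\tfrac14(D-\underline d)\big(1+|\ln(\overline M/\underline M)|\big). \tag{4}
$$
Moreover, $d\,f'(d)\ge k_d(1+e^y)\ge k_d(2+y)$. As $\ln 7<2$, Assumption A1 yields $(f(d)/d)'>0$. This is its only use.

## III. Maneuver Design

In (2), the steering does not depend on the distance. During a sufficiently fast motion, a vehicle whose bearing stays away from $\pm b$ therefore has no time to turn. It slides along its heading line as though tied to its predecessor by a rope of length $D$. Such a linkage can multiply speeds.

### A. Leader Maneuver

Consider link states $(d_i^\circ,\beta_i^\circ,\alpha_i^\circ)$, periodic in $i\ge1$, with
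$$
d_{\rm des}\le d_i^\circ<D,\qquad|\beta_i^\circ|<b,\qquad|\alpha_i^\circ|\le b,\qquad|\alpha_i^\circ-\beta_i^\circ|<\pi/2,
$$
and write $z_i^\circ=d_i^\circ e^{\mathrm j\beta_i^\circ}=x_i+\mathrm jy_i$. For $\lambda>1$, we call this configuration *$\lambda$-loaded* if there are a periodic sequence $\sigma_i>0$, $i\ge0$, and angles $|\beta_i^*|<b$ such that
$$
z_i^\circ+\sigma_{i-1}e^{\mathrm j\alpha_i^\circ}-\sigma_i=De^{\mathrm j\beta_i^*},\qquad
\frac{\cos(\alpha_i^\circ-\beta_i^*)}{\cos\beta_i^*}>\lambda. \tag{5}
$$
Thus, advancing each vehicle straight ahead by $\sigma_i$ makes every rope taut, with a velocity ratio above $\lambda$. The equation in (5) amounts to $\sigma_i=F_i(\sigma_{i-1})$, where
$$
F_i(s)=x_i+s\cos\alpha_i^\circ-\sqrt{D^2-(y_i+s\sin\alpha_i^\circ)^2}. \tag{6}
$$

We use two families of equilibria of (1), (2), in which all links have the same state.

- *Cruising* is the state $(d,0,0)$, where $d_{\rm des}<d<D$, with leader input $(f(d),0)$.
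- *Circling* is the state $(d(\theta),\theta,2\theta)$, where $0<\theta\le b/2$, with leader input $(f(d(\theta)),g(\theta))$.

Here $d(\theta)\in(d_{\rm des},D)$ solves
$$
\frac{f(d)}{d}=\frac{g(\theta)}{2\sin\theta}. \tag{7}
$$
Under Assumption A1, this solution is unique, continuous and increasing in $\theta$. As $\theta\to0$, circling tends to cruising at the distance $d(0)$ defined by $f(d)/d=k/2$.

A *pattern* is a solution of (1), (2) for $i\in\mathbb Z$ and $t\le0$ that is periodic in $i$ and tends to one of these equilibria as $t\to-\infty$. Periodic closure and circling equilibria are familiar from cyclic pursuit [14]. The leader proceeds as follows.

**Step I.** *Bring the platoon close to a cruising or circling equilibrium.*

**Step II.** *Replay the inputs of vehicle $0$ of a pattern that leaves this equilibrium and ends in a loaded configuration.*

**Step III.** *Drive straight at the speed $V$.*

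**Remark 1.** The equilibria that we use are stable for every finite chain, but unstable for the periodically closed chain. Step II needs both facts: the instability supplies the pattern, and the stability makes the platoon follow it. The duration of Steps I and II depends on $N$, whereas the bounds on the leader's inputs do not.

### B. Scalability Analysis

Our results are stated in the next three theorems. All of them hold for arbitrary gains $k_d,k_\beta>0$.

**Theorem 1.** *Consider the settled protocol under Assumption A1, starting from the perfect formation.*

*(i) $S_N(V,\Omega)\le V\sec^N b$ for all $N,V,\Omega$.*

*(ii) There is $\Omega>0$ such that, for every $\lambda\in(1,\sec b)$, there is $V_\lambda$ with*
$$
S_N(V,\Omega)\ge V\lambda^N\qquad\text{for all }N\ge1\text{ and }V\ge V_\lambda .
$$

*(iii) For every $\varepsilon>0$ there are $\lambda>1$ and $V>0$ with the following property. For each $N$, some input with $|v_0|\le V$ and $|\omega_0|\le\varepsilon$ produces $v_N>V\lambda^N$, and until then all headings differ from the initial heading by less than $\varepsilon$.*

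**Theorem 2.** *Consider the settled protocol, starting from the perfect formation.*

*(i) If $\underline d\ge5\ell$ and $|v_0|\le V\le k\underline d/16$, then, however the leader steers,*
$$
|v_i(t)|\le\tfrac65V,\qquad|\omega_i(t)|\le\tfrac{12}5V/\underline d\qquad\text{for all }i\ge1,\ t\ge0 .
$$

*(ii) If Assumption A1 holds and $V\ge kD/2$, then $\sup_NS_N(V,\Omega)=\infty$ for every $\Omega>0$.*

**Theorem 3.** *Consider the shrinking protocol.*

*(i) There is a constant $C$, depending only on the envelopes, such that $|v_0|\le V$ and $\max_i|v_i(0)|\le V$ imply $|v_N(t)|\le(V+C)\sec^N\beta_{\rm con}$.*

*(ii) For every $\lambda\in(1,\sec\beta_{\rm con})$ there are $d^\circ$, $\alpha$ and $V$, independent of $N$, with the following property. The initial state $d_i=d^\circ$, $\beta_i=0$, $\alpha_i=(-1)^i\alpha$ lies in the envelope and has $|v_i(0)|\le V$, and the input $v_0=V$, $\omega_0=0$ produces $\sup_tv_N(t)\ge V\lambda^N$.*

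*(iii) Under Assumption A1, the conclusions of Theorems 1(ii), 1(iii) and 2(ii) remain valid, with $b,k,D$ denoting the settled values.*

The proofs rest on three lemmas. The first one treats Step III.

**Lemma 1.** *Let the platoon start from a $\lambda$-loaded configuration under either protocol, where $D,b$ denote the initial values of the envelope. There is $V_0$, independent of $N$, such that for $V\ge V_0$ the input $v_0=V$, $\omega_0=0$ gives $v_N(T)\ge V\lambda^N$ at some time $T$. On $[0,T]$ all headings change by $O(1/V)$, uniformly in $N$.*

*Proof.* We first study the ideal linkage, then show that the platoon follows it, and finally estimate the speeds. By periodicity, all constants can be chosen independently of $i$ and $N$.

*Phase A.* The function $F_i$ is smooth and convex on a neighborhood of $[0,\sigma_{i-1}]$, and $F_i(0)<0<F_i(\sigma_{i-1})$. Hence $F_i^+=\max\{F_i,0\}$ is nondecreasing for $s\ge0$. Put
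$$
Z_i(s)=z_i^\circ+se^{\mathrm j\alpha_i^\circ}-F_i^+(s),\qquad B_i(s)=\arg Z_i(s).
$$
Where $F_i\ge0$, we have $|Z_i|=D$ and $F_i'=\cos(\alpha_i^\circ-B_i)/\cos B_i$.

While $F_i\le0$, the angle $B_i$ either is constant or moves from $\beta_i^\circ$ towards $\alpha_i^\circ$ without reaching it. Afterwards it moves monotonically to $\beta_i^*$, because $D\sin B_i$ is affine in $s$. It therefore remains in the open interval
$$
I_i=\{\beta:\ |\beta|<b,\ |\alpha_i^\circ-\beta|<\pi/2\}.
$$
We may thus fix $\eta\in(0,\min_i\sigma_i)$, $\lambda'>\lambda$ and compact intervals $K_i\subset I_i$ such that $B_i([0,\sigma_{i-1}+\eta])$ lies in the interior of $K_i$, and
$$
F_i>0,\quad F_i'>\lambda'\qquad\text{on }[\sigma_{i-1}-\eta,\sigma_{i-1}+\eta]. \tag{8}
$$

*Phase B.* Let $s_i(t)=\int_0^tv_i$. Let $T$ be the largest time such that, on $[0,T]$,
$$
\beta_i\in K_i\ \ (1\le i\le N),\qquad s_i\le\sigma_i+\eta\ \ (0\le i<N),\qquad s_N\le\sigma_N-\eta. \tag{9}
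$$
Since $s_0=Vt$, we have $T\le(\sigma_0+\eta)/V$. In what follows, $o(1)$ tends to zero as $V\to\infty$, uniformly in $i$, $N$ and $t\in[0,T]$.

The envelope changes by $o(1)$ on $[0,T]$. By (9), the angular velocities are uniformly bounded, so all headings change by $O(1/V)$. In particular, $\cos\psi_i>0$ for large $V$. If $v_{i-1}\ge0$ and $d_i<d_{\rm des}$, then $\dot d_i>0$. Induction therefore gives $v_i\ge0$ for all $i$. Thus $s_i$ is the distance traveled, which is bounded by (9), and
$$
z_i=z_i^\circ+s_{i-1}e^{\mathrm j\alpha_i^\circ}-s_i+o(1). \tag{10}
$$
From $|z_i|<D$ and $s_i\ge0$ we obtain $s_i\ge F_i^+(s_{i-1})-o(1)$.

For the reverse inequality at a time $t$, let $t'\le t$ be the last time at which $v_i\ge\sqrt V$. If there is none, then $s_i(t)\le T\sqrt V=o(1)$. Otherwise $d_i(t')=D+o(1)$ by (2). Since $\operatorname{Re}z_i>0$, equation (10) gives $s_i(t')=F_i(s_{i-1}(t'))+o(1)$. Also $s_i(t)-s_i(t')\le T\sqrt V$. As $F_i^+$ and $s_{i-1}$ are nondecreasing, we conclude that
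$$
s_i=F_i^+(s_{i-1})+o(1),\qquad z_i=Z_i(s_{i-1})+o(1). \tag{11}
$$

For large $V$, (11) places $\beta_i(T)$ in the interior of $K_i$. Furthermore, $s_{i-1}(T)=\sigma_{i-1}+\eta$ would imply $s_i(T)\ge\sigma_i+\lambda'\eta-o(1)$, which contradicts (9). The maximality of $T$ therefore forces $s_N(T)=\sigma_N-\eta$.

*Phase C.* Let $t_i$ be the first time at which $s_i=\sigma_i-\eta$. By (8) and (11), for large $V$,
$$
s_{i-1}\le\sigma_{i-1}-\eta\quad\Longrightarrow\quad s_i\le\sigma_i-\lambda\eta .
$$
Hence $t_0<t_1<\dots<t_N\le T$, and vehicle $i$ travels at least $(\lambda-1)\eta$ during $[t_{i-1},t_i]$. The same two relations give
$$
d_i=D+o(1),\qquad\cos\psi_i\ge\lambda'\cos\beta_i\qquad\text{on }[t_{i-1},T]. \tag{12}
$$

We claim that $v_i\ge V\lambda^i$ on $[t_i,T]$. This holds for $i=0$. Assume it for $i-1$, and put $c=(\lambda'/\lambda-1)\cos b$. At every time in $[t_{i-1},T]$ at which $v_i\le V\lambda^i$, equations (1) and (12) give
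$$
\dot d_i\ge cV\lambda^i\ge cv_i. \tag{13}
$$
If this were the case throughout $[t_{i-1},t_i]$, then $d_i$ would increase by at least $c(\lambda-1)\eta$. For large $V$ this contradicts (12). Thus $v_i$ exceeds $V\lambda^i$ at some time in that interval.

At any later time with $v_i=V\lambda^i$, we have $\dot d_i>0$ by (13). The shrinking of the envelope can only increase a positive speed, so $\dot v_i>0$ there. Hence $v_i$ cannot fall below $V\lambda^i$, which proves the claim. ∎

The second lemma treats Steps I and II.

**Lemma 2.** *Consider the settled protocol under Assumption A1, and fix a pattern, $N$ and $\epsilon>0$. Starting from the perfect formation, the leader can carry out Step I and then replay the pattern on an interval $[-\tau,0]$, so that during the replay all $N$ links stay within $\epsilon$ of the pattern. The inputs in Step I do not exceed those of the pattern's equilibrium, and Step I involves no steering if that equilibrium is cruising.*

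*Proof.* At either type of equilibrium, the Jacobian of the $N$ links is block triangular with identical diagonal blocks. Put $a=f'(d)$, $h=g'(\theta)$ and $w=f(d)/d$, with $\theta=0$ for cruising. After division of the distance perturbation by $d$, the block is
$$
\begin{pmatrix}-a\cos\theta&2w\sin\theta&-w\sin\theta\\(a-2w)\sin\theta&-h&w\cos\theta\\0&-h&0\end{pmatrix}.
$$
For cruising, its characteristic polynomial is $(\chi+a)(\chi^2+k\chi+kw)$, which is Hurwitz. For circling, it is $\chi^3+c_2\chi^2+c_1\chi+c_0$, where
$$
\begin{aligned}
c_2&=a\cos\theta+h,\\
c_1&=a(h\cos\theta-2w\sin^2\theta)+4w^2\sin^2\theta+hw\cos\theta,\\
c_0&=hw(a\cos2\theta+2w\sin^2\theta).
\end{aligned}
$$
Here $c_0>0$ because $2\theta<\pi/2$. By (3) and (7), $h\ge2w\sin\theta/\theta\ge2w\cos\theta$. Consequently $c_2c_1>hc_1>2c_0$, and the block is Hurwitz.

If the leader drives straight at the speed $f(d)$, then all angles remain zero and $\dot d_i=v_{i-1}-f(d_i)$. By induction, $d_i\to d$ for every $i$. Thus every cruising equilibrium can be approached.

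The circling equilibria and their cruising limit form a compact continuous family of exponentially stable equilibria. For fixed $N$, their regions of attraction contain balls of a common radius. Increasing $\theta$ in small increments, and waiting after each one, brings the platoon arbitrarily close to any of them. Both inputs increase with $\theta$. This completes Step I.

For Step II we use a standard contraction argument [15]. Since the Jacobian is Hurwitz, there are a quadratic norm and a ball around the equilibrium with the following property. Two solutions in the ball, driven by the same input close to the equilibrium input, do not move apart.

Choose $\tau_0$ so that, for $t\le-\tau_0$, the pattern has such an input and lies in the concentric ball of half the radius. Its first $N$ links are an exact solution for the replayed input. By Step I, for large $\tau>\tau_0$ we can make the discrepancy between the platoon and the pattern at time $-\tau$ arbitrarily small. It does not grow before time $-\tau_0$. Continuous dependence on the fixed interval $[-\tau_0,0]$ finishes the proof. ∎

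To construct patterns we use the unstable manifold theorem [16, Sec. 9.2]. At an equilibrium of a smooth vector field, there is a local invariant manifold tangent to the unstable subspace. Solutions on it approach the equilibrium exponentially as $t\to-\infty$, with a bound proportional to their distance from it at $t=0$.

If all links have the same state, then $\alpha_i\equiv2\theta$ is constant, and (1) reduces to
$$
\dot d=2f(d)\sin\theta\,\sin(\beta-\theta),\qquad
\dot\beta=-g(\beta)+2\frac{f(d)}d\sin\theta\,\cos(\beta-\theta). \tag{14}
$$

**Lemma 3.** *Let Assumption A1 hold and $0<\theta\le b/2$. The point $(d(\theta),\theta)$ is a saddle of (14). Along one unstable branch, $d$ and $\beta$ decrease to $(d_{\rm des},0)$. Along the other, they increase to $(D,\hat\beta)$, where $\theta<\hat\beta<b$.*

*Proof.* The Jacobian has a zero upper left entry and positive off-diagonal entries. The point is therefore a saddle, and the two components of its unstable eigenvector have the same sign. Each branch stays in the region $d>d_{\rm des}$, $\beta>0$, since the line $d=d_{\rm des}$ is invariant and $\dot\beta>0$ when $\beta=0$, $d>d_{\rm des}$.

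Near the saddle, $\dot d$ and $\dot\beta$ have a common sign on each branch. As long as $\dot\beta$ keeps this sign, so do $\beta-\theta$ and $\dot d$. At a first zero of $\dot\beta$, the quantity
$$
\ddot\beta=2\,(f(d)/d)'\,\dot d\,\sin\theta\cos(\beta-\theta)
$$
would have that same sign, which is impossible. Both coordinates are thus monotone.

The decreasing branch converges to an equilibrium with $0\le\beta<\theta$, which must be $(d_{\rm des},0)$.

On the increasing branch, there are $c,C>0$ such that eventually
$$
\dot d\ge cf(d),\qquad 0<\dot\beta\le Cf(d),\qquad g(\beta)\le Cf(d).
$$
If $d$ stayed away from $D$, then $\beta$ would stay away from $b$. The solution would then be global and $d$ would be unbounded, which is absurd. Hence $d\to D$.

If $\beta\to b$, the first two inequalities give $b-\beta\le(C/c)(D-d)$. By (2), $g(\beta)$ then grows at least like $1/(D-d)$, whereas $f(d)$ grows logarithmically. This contradicts the third inequality, so $\hat\beta<b$. ∎

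*Proof of Theorem 1.* (i) By (1), $|v_i|$ decreases whenever $|v_i|\cos b>\sup_t|v_{i-1}|$. Since $v_i(0)=0$, the bound follows by induction.

(ii) Apply Lemma 3 with $\theta=b/2$, and set $\Omega=g(\hat\beta)$. Given $\lambda<\sec b$, choose $\beta^*\in(\hat\beta,b)$ with $\cos(b-\beta^*)/\cos\beta^*>\lambda$. The function $P(d,\beta)=d\cos(\beta-b/2)$ satisfies
$$
P(d_{\rm des},0)<P(D,\beta^*)<P(D,\hat\beta).
$$
The unstable manifold, including the saddle, therefore contains a point $(d^\circ,\beta^\circ)$ with $P(d^\circ,\beta^\circ)=P(D,\beta^*)$.

Since $d^\circ<D$ and $\beta^*>b/2$, the difference $De^{\mathrm j\beta^*}-d^\circ e^{\mathrm j\beta^\circ}$ is a positive multiple of $\mathrm je^{\mathrm jb/2}$. So is $e^{\mathrm jb}-1$. Thus (5) holds with a constant sequence $\sigma_i>0$, and the uniform configuration $(d^\circ,\beta^\circ,b)$ is $\lambda$-loaded.

This configuration is the terminal value of a pattern. By Lemma 2, it can be approached arbitrarily closely with $|\omega_0|\le\Omega$ and $|v_0|\le\max\{f(d^\circ),f(d(b/2))\}$. These bounds do not depend on $N$. Lemma 1 and continuous dependence on the initial state give the assertion.

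(iii) We construct a small slalom. Consider cruising at a distance $\bar d>\max\{d_{\rm des},D\cos b\}$, and put $w=f(\bar d)/\bar d$. Since $g$ is odd, the relations
$$
d_{i+2}=d_i,\qquad\beta_{i+2}=-\beta_i,\qquad\alpha_{i+2}=-\alpha_i \tag{15}
$$
define an invariant six-dimensional system. In its linearization the distances decouple, with eigenvalues $0$ and $-2f'(\bar d)$, and
$$
\dot\beta_i=-k\beta_i+w\alpha_i,\qquad\dot\alpha_i=k(\beta_{i-1}-\beta_i).
$$
Modes proportional to $\mathrm j^{\,i}e^{\chi t}$ satisfy $w\alpha_i=(\chi+k)\beta_i$ and
$$
\chi^2+k\chi+kw(1+\mathrm j)=0 .
$$
As $w\to\infty$, the roots are asymptotic to $\pm\sqrt{-kw(1+\mathrm j)}$. Fix $\bar d$ so close to $D$ that exactly one root has positive real part. The unstable manifold is then two-dimensional, with local coordinates $(\alpha_1,\alpha_2)$. For every small $\delta>0$, there is consequently a pattern ending at $\alpha_1^\circ=\alpha_2^\circ=\delta$ whose deviation from cruising is $O(\delta e^{ct})$, for some fixed $c>0$.

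At its terminal configuration, $F_{i+2}=F_i$. For $s=r/\delta$, with $r$ in a compact subset of $(0,D)$, formula (6) gives
$$
F_i(s)=s+\bar d-\sqrt{D^2-r^2}+O(\delta).
$$
By the intermediate value theorem, $F_2\circ F_1$ has a fixed point $\sigma_0$ with $\delta\sigma_0\to\sqrt{D^2-\bar d^{\,2}}$ as $\delta\to0$. Put $\sigma_1=F_1(\sigma_0)$ and extend with period two. Then $\beta_i^*$ has the sign of $\alpha_i^\circ$, and
$$
|\beta_i^*|\to\arccos(\bar d/D)\in(0,b).
$$
For small $\delta$, each ratio in (5) equals $\cos(|\beta_i^*|-\delta)/\cos\beta_i^*>1$. The configuration is therefore $\lambda_1$-loaded for some $\lambda_1>1$. Lemmas 1 and 2 yield $v_N>V\lambda^N$ for any fixed $\lambda\in(1,\lambda_1)$ and large $V$.

It remains to bound the headings. They are constant in Step I. In Step II, both $\omega_0$ and its integral are $O(\delta)$. By (15), all partial sums of the pattern's angles $\alpha_i$ are $O(\delta)$. Taking $\epsilon\le\delta/N$ in Lemma 2, we see that every heading $\varphi_i=\varphi_0-\sum_{m\le i}\alpha_m$ changes by $O(\delta)$, uniformly in $N$. Step III adds $O(1/V)$. We choose first $\delta$ small, then $V$ large, and finally $\epsilon$ small depending on $N$. ∎

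*Proof of Theorem 2.* (i) The idea is that a link can gain speed only through its bearing, and that at low speed a bearing is always accompanied by a larger loss in the same link or upstream. Let $V>0$, and put $W=\frac65V$ and $w=W/\underline d<k/13$. Define
$$
m_1\equiv1,\qquad m_i=\max\{|\sin\psi_i|,\tfrac12m_{i-1}\}\in(0,1]\quad(i\ge2).
$$
We show by induction on $i$ that
$$
|\omega_i|<2wm_i,\qquad|v_i|<W\big(1-\tfrac18m_i^2\big),\qquad|\dot m_i|\le\tfrac{31}6wm_i. \tag{16}
$$
The last inequality is meant almost everywhere, the functions $m_i$ being locally Lipschitz.

The first two inequalities hold initially. As long as they hold, possibly with equality, (3) and (1) give
$$
|\beta_i|\le|\omega_i|/k\le\tfrac16m_i,\qquad|q_i|\le\tfrac76wm_i .
$$
For $i\ge2$, it follows that $|\dot\psi_i|=|\omega_{i-1}-q_i|\le(4+\frac76)wm_i$. Together with the induction hypothesis on $\dot m_{i-1}$, this proves the third inequality on the same interval. For $i=1$ it is trivial. It thus suffices to exclude a first time of equality in either of the first two.

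Suppose that $|\omega_i|=2wm_i$ at such a time. Then
$$
\tfrac{d}{dt}|\omega_i|\le-\tfrac56kwm_i\le-\tfrac{65}6w^2m_i .
$$
The bound $2wm_i$ decreases at a rate of at most $\frac{62}6w^2m_i$. Hence it cannot be reached from below.

Suppose instead that $|v_i|=W(1-m_i^2/8)$. Since $\cos\beta_i\ge1-m_i^2/72$, we have
$$
|v_i|\cos\beta_i\ge W\big(1-\tfrac5{36}m_i^2\big).
$$
For $i=1$, the right side is $\frac{31}{30}V$. Thus $|v_1|$ is decreasing while its bound is constant, a contradiction. For $i\ge2$,
$$
|v_{i-1}\cos\psi_i|\le W\min\big\{1-\tfrac18m_{i-1}^2,\ 1-\tfrac12\sin^2\psi_i\big\}=W\big(1-\tfrac12m_i^2\big).
$$
By (4), $f'(d_i)\ge\frac78W/\ell>4w$. Therefore
$$
\tfrac d{dt}|v_i|\le-\tfrac{13}{36}f'(d_i)Wm_i^2\le-\tfrac{13}9wWm_i^2 .
$$
The bound $W(1-m_i^2/8)$ decreases at a rate of at most $\frac{31}{24}wWm_i^2$. Since $\frac{31}{24}<\frac{13}9$, this is again a contradiction, and (16) follows.

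(ii) We have $f(d(0))=k\,d(0)/2<V$. Choose $\theta>0$ small, and then a point on the increasing branch of Lemma 3 at which $f<V$ and $g<\Omega$. By Lemma 2, the corresponding uniform configuration can be approached with admissible inputs.

Suppose that $S_N(V,\Omega)\le W$ for all $N$. Start the platoon exactly at that configuration, with the leader stopped. By continuous dependence, $|v_i|\le W$ for all $i$ and $t$. Equation (1) then gives $|\omega_i|\le\max\{\Omega,2W/\underline d\}$. On the other hand, the solution of (14) from the same point reaches the speed $W+1$ at some finite time $t^*$.

On $[0,t^*]$, the pairs $(d_i,\beta_i)$ of both solutions lie in a fixed compact rectangle inside the envelope. Let $e_i$ be the distance between the states of their $i$th links. With constants $L,C$ independent of $i$, we have $e_1\le C$, $e_i(0)=0$, and $\dot e_i\le L(e_i+e_{i-1})$ for $i\ge2$. Hence
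$$
e_i(t^*)\le Ce^{Lt^*}\frac{(Lt^*)^{i-1}}{(i-1)!}\longrightarrow0 .
$$
Thus $v_i(t^*)\to W+1$, which is a contradiction. ∎

*Proof of Theorem 3.* (i) The speed $v_i$ is a fixed increasing function of $\xi_i=(d_i-d_{\rm des})/\rho_d$, and $\rho_d\dot\xi_i=\dot d_i-\dot\rho_d\xi_i$. Put $\nu=\max\{\underline M,\overline M\}\sup|\dot\rho_d|$. Then $|v_i|$ decreases whenever $|v_i|\cos\beta_{\rm con}>\sup_t|v_{i-1}|+\nu$. Induction gives the claim with $C=\nu/(1-\cos\beta_{\rm con})$.

(ii) Choose $\alpha\in(0,\beta_{\rm con})$ with $\sec\alpha>\lambda$. For $\beta^*$ slightly larger than $\alpha$, put
$$
d^\circ=d_{\rm con}\frac{\cos(\beta^*-\alpha/2)}{\cos(\alpha/2)},\qquad
\sigma_i=d_{\rm con}\frac{\sin\beta^*}{\sin\alpha},\qquad\beta_i^*=(-1)^i\beta^* .
$$
Then $d_{\rm des}<d^\circ<d_{\rm con}$, and substitution verifies (5) with $D=d_{\rm con}$ and $b=\beta_{\rm con}$. Apply Lemma 1 with $V$ larger than both $V_0$ and the common initial speed.

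(iii) The perfect formation remains at rest while the leader waits. Each maneuver constructed above has finite duration and stays in a compact subset of the settled envelope. Near that set, the shrinking protocol converges to the settled one in $C^1$. After a sufficiently long wait, the same inputs therefore reproduce the maneuver to any desired accuracy. ∎

**Remark 2.** As in [1], vehicles are points and only successive vehicles interact. In Theorem 1(ii), a long platoon winds around a circle many times, so non-successive vehicles may overlap. Theorem 1(iii) shows that exponential growth does not rely on this. If $b+\varepsilon<\pi/2$, each vehicle stays at least $\underline d\cos(b+\varepsilon)$ behind its predecessor along the road, so no two vehicles meet during the maneuver.

**Remark 3.** Increasing $k_\beta$ raises both thresholds of Theorem 2 in proportion, but no choice of gains changes the factor $\sec b$. Nor does Lemma 1 depend on the logarithms in (2). For a constant envelope, its proof applies to any $C^1$ barrier laws $v=f(d)$, $\omega=g(\beta)$ with $f'>0$ and $f(d_{\rm des})=0$. The effect is planar, since on a line the proof of Theorem 1(i) gives $|v_i|\le V$.

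## IV. Numerical Illustration

We evaluate the bounds for the parameters of [1, Sec. IV], taking angles in radians in (2). These are $d_{\rm des}=0.75$ m, $d_{\rm col}=0.0375$ m, $d_{\rm con}=2$ m, $\beta_{\rm con}=45^\circ$, $k_d=0.005$ and $k_\beta=0.001$. The settled envelope has $\underline d\approx0.714$ m, $D=0.8125$ m and $b=1.15^\circ$. Hence $\overline M/\underline M\approx1.75$, $\ell\approx0.038$ m and $k\approx9.93\ \mathrm s^{-1}$. Both Assumption A1 and the condition $\underline d\ge5\ell$ hold.

Under the settled protocol, a leader limited to $0.44$ m/s cannot make any follower exceed $0.53$ m/s from the perfect formation, whatever the value of $N$. With a limit of $4.04$ m/s, no bound uniform in $N$ exists. The two thresholds differ by the factor $8D/\underline d\approx9.1$.

For this tight bearing envelope the settled amplification is slow, as $\sec b\approx1.0002$. The transient is much more dangerous. There the sharp factor is $\sec45^\circ=\sqrt2$, so behind a sufficiently fast leader the required speed can nearly double with every two vehicles.

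## V. Conclusions

We determined the worst-case speed amplification of the protocol in [1]. For settled envelopes under Assumption A1, it is $\sec b$ per vehicle, even from the perfect formation. For shrinking envelopes and initial states with bounded speeds, it is $\sec\beta_{\rm con}$. Both factors are approached as the leader's speed bound increases, independently of $N$. For settled and narrow distance envelopes, a slow leader keeps all velocities of a platoon started in perfect formation bounded uniformly in $N$.

Three questions remain open: i) the exact leader speed at which uniform boundedness is lost, ii) the exact growth rate at a fixed leader speed, and iii) the effect of acceleration limits and vehicle dynamics.
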